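# Convergence of the randomized block proximal method: a sharp Kurdyka–Łojasiewicz criterion under block-wise Lipschitz continuity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pérez-Aros and Torregrosa-Belén studied an adaptive randomized block proximal gradient method for nonconvex composite problems in which each partial gradient is locally Lipschitz continuous in its own block only. They proved that, almost surely, accumulation points are stationary, and that the iterates converge if one of these points is isolated. We determine when the Kurdyka–Łojasiewicz (KL) property can replace isolation. In contrast with the case of a Lipschitz full gradient, the KL property alone is not enough. The iterates have finite length almost surely if a desingularizing function $\psi$ at one accumulation point satisfies $\int_0\psi'(t)\sqrt{\log(1/t)}\,dt<\infty$. For every $\psi$ that fails this test, up to a harmless normalization, we construct a problem whose bounded iterates almost surely do not converge. We also prove rates for all KL exponents and matching lower bounds for exponents at least $1/2$. For the exponent $1/2$, the worst-case error is $\exp(-\Theta(\sqrt k))$, so linear convergence can fail. Finally, stationarity requires no Lipschitz assumption, and for definable problems a one-sided block descent inequality suffices for finite length.

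## 1 Introduction

A block-coordinate method changes a few variables at a time, so its stepsize only has to reflect the curvature of the objective in those variables. Accordingly, the complexity theory of randomized block methods is formulated in terms of the Lipschitz constant of each partial gradient with respect to its own block. See [14, 18] for convex problems and [13, 16] for nonconvex ones.

We consider the problem
$$
\min_{x\in\mathbb R^n}\ \varphi(x):=f(x)+g(x),\qquad g(x)=\sum_{i=1}^N g_i(x_i),\tag{$\mathcal P$}
$$
where $f$ is continuously differentiable, the $g_i$ are lower semicontinuous, and no convexity is assumed.

Pérez-Aros and Torregrosa-Belén [17] introduced the adaptive randomized block proximal gradient (ARBPG) method for $(\mathcal P)$ and analyzed it under block-wise local Lipschitz continuity. Their main theorem has two almost sure conclusions: all accumulation points are stationary, and the sequence converges if it has an isolated accumulation point. Isolation is hard to verify when the stationary points form a continuum, as they do in matrix factorization. No rate for the iterates or the function values is obtained in [17], and rates under error bounds are left there as an open problem.

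The standard substitute for isolation is the KL property. Its usual proof of convergence bounds a full subgradient by the length of a step, and this requires $\nabla f$ to be Lipschitz continuous in all variables jointly. The hypothesis of [17] does not provide that. We show that the obstruction is real, and we measure it exactly.

### 1.1 Related works on whole-sequence convergence

The KL analysis of descent methods is developed in [1], and in [4, 12, 20] for cyclic and essentially cyclic block orders. For one block, [8] needs only a locally Lipschitz gradient and an accumulation point.

The closest result is due to W. Yang [21, Theorem 6], who proves almost sure finite length for randomized block proximal linearization of KL functions. That theorem assumes a compact sublevel set and continuity of $\varphi$ on its domain near that set. It also uses Lipschitz continuity of the partial gradients in *all* variables; see (22), (36) and (37) in [21]. It covers parallel updates, which we do not consider. Like [21], we use the model decrease, the event that the sampled block captures a fixed share of it, and a conditional Borel–Cantelli lemma. Z. Yang, Jiang, Liu and Yue [22] obtain almost sure rates under general error bounds, with an application to block proximal methods for smooth composite problems.

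For one block and a merely continuous gradient, limiting stationarity of accumulation points is proved in [9] when $g$ is continuous on its domain. Regular stationarity is proved in [15] when $g$ is an indicator function.

### 1.2 Main contributions

- **A sharp convergence criterion.** For the algorithm of [17], under its original hypotheses, Theorem 4.5(ii) gives almost sure finite length if $\varphi$ has the KL property at one accumulation point with
$$
\int_0\psi'(t)\sqrt{\log(1/t)}\,dt<\infty.\tag{T}
$$
Theorem 5.2 shows that (T) is also necessary. For example, $\psi(t)=(\log(1/t))^{-\gamma}$ guarantees convergence if and only if $\gamma>1/2$.

- **Sharp rates.** For a KL exponent $\theta$, the function values converge linearly if $\theta<1/2$, as $\exp(-c\sqrt k)$ if $\theta=1/2$, and as $(\log k/k)^{1/(2\theta-1)}$ if $\theta>1/2$. The last two rates are attained with two scalar blocks and convex $g$ (Proposition 5.1).

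- **Weaker hypotheses.** Both conclusions of the main theorem of [17] hold with no Lipschitz assumption. If $\nabla f$ is locally Lipschitz, then (T) and the logarithmic losses disappear, and the compactness and continuity assumptions of [21] are not needed. For definable data, a one-sided block descent inequality suffices.

### 1.3 Outline of the paper

Section 2 collects preliminaries. Section 3 states the algorithm and estimates the progress of one iteration. Section 4 proves the main theorem, and Section 5 proves its sharpness. Section 6 lists two remaining questions.

## 2 Notation and preliminaries

We write $x=(x_1,\dots,x_N)$ with $x_i\in\mathbb R^{n_i}$. The matrix $U_i$ embeds the $i$-th block in $\mathbb R^n$, and $\nabla_if=U_i^T\nabla f$. The indicator function of a set $E$ is $\iota_E$. We set
$$
\ell(t):=\log(1/t),\qquad R(x,y):=f(y)-f(x)-\langle\nabla f(x),y-x\rangle .
$$
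The symbol $\int_0$ denotes integration over a small interval $(0,\eta)$. The letters $c,C$ denote positive constants that may change from line to line.

We use Lévy's form of the Borel–Cantelli lemma [19, Theorem 12.15]. If $(\mathcal F_k)$ is a filtration and $E_k\in\mathcal F_{k+1}$, then
$$
\frac{\sum_{j\le k}\mathbf 1_{E_j}}{\sum_{j\le k}\mathbb P(E_j\mid\mathcal F_j)}\to1
\quad\text{almost surely on the event }\Big\{\sum_j\mathbb P(E_j\mid\mathcal F_j)=\infty\Big\}.\tag{2.1}
$$

### 2.1 Preliminary notions of variational analysis

The regular (Fréchet) subdifferential is denoted by $\partial$. As in [17], a point $x$ is *stationary* if $0\in\partial\varphi(x)=\nabla f(x)+\partial g(x)$. The function $g_i$ is *prox-bounded* if $g_i+\|\cdot\|^2/(2\tau)$ is bounded below for some $\tau>0$, and $\tau^{g_i}$ is the supremum of such $\tau$. For proper lower semicontinuous (lsc) $g_i$ and $\tau<\tau^{g_i}$, the mapping $\operatorname{prox}_{\tau g_i}$ has nonempty values.

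A *desingularizing function* is a continuous concave function $\psi:[0,\eta)\to\mathbb R_+$ with $\psi(0)=0$ that is $C^1$ with $\psi'>0$ on $(0,\eta)$. We say that $\varphi$ has the *KL property at $x^*$ with $\psi$* if
$$
\psi'(\varphi(x)-\varphi(x^*))\,\|v\|\ge1
$$
for all $x$ near $x^*$ with $0<\varphi(x)-\varphi(x^*)<\eta$ and all $v\in\partial\varphi(x)$. Since $\psi'$ is continuous, this is equivalent to the usual definition with limiting subgradients. If $\psi(t)=Ct^{1-\theta}$ with $\theta\in[0,1)$, then $\theta$ is a *KL exponent*.

"Definable" refers to a fixed o-minimal structure on the real field. We need two facts from [5]. A definable family of nonempty sets has a definable selection. A definable real function on $(0,\eta)$ is $C^1$ and monotone after $\eta$ is decreased.

We consider two conditions at a point $x^*$. Each requires $L\ge0$ and an open ball centered at $x^*$ such that, for all $i$ and all $x$, $x+U_is$ in that ball,
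$$
\|\nabla_if(x+U_is)-\nabla_if(x)\|\le L\|s\|,\tag{L}
$$
or, respectively,
$$
R(x,x+U_is)\le\tfrac L2\|s\|^2.\tag{D}
$$
Condition (L) implies (D), and [17] assumes (L) at every point of $\operatorname{dom}g$. The next lemma is a classical consequence of (L), going back to Bernstein.

**Lemma 2.1.** *If $f$ is $C^1$ and satisfies (L) at $x^*$, then $|R(x,y)|\le C\|y-x\|^2\ell(\|y-x\|)$ for all distinct $x,y$ near $x^*$.*

*Proof.* Let $u$ be a $C^2$ function on a ball, and let $M$ bound $u$ and its Laplacian in absolute value. By [7, Theorem 3.9], on any smaller concentric ball,
$$
\|\nabla u(x)-\nabla u(y)\|\le CM\|x-y\|\big(1+\big|\log\|x-y\|\big|\big),
$$
where $C$ depends only on $n$ and the two radii. By (L), the pure second derivatives of the mollifications of $f$ are bounded by $L$ near $x^*$, so their Laplacians are bounded by $nL$. Passing to the limit gives the gradient estimate for $f$. Integrating it along $[x,y]$ proves the lemma. ∎

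For $\tau>0$, define the *model decrease* by $\Delta_\tau:=\sum_i\Delta_{i,\tau}$, where
$$
\Delta_{i,\tau}(x):=\sup_{y_i\in\operatorname{dom}g_i}\Big\{g_i(x_i)-g_i(y_i)-\langle\nabla_if(x),y_i-x_i\rangle-\frac{\|y_i-x_i\|^2}{2\tau}\Big\}\in[0,\infty].
$$
Thus $\Delta_\tau$ is the gap between $\varphi$ and its forward–backward envelope [12]. These functions are lsc in $x$ and nondecreasing in $\tau$. By separability,
$$
\Delta_\tau(x)\ge\varphi(x)-\varphi(y)+R(x,y)-\frac{\|y-x\|^2}{2\tau}\qquad(x,y\in\operatorname{dom}g).\tag{2.2}
$$
If $x$ and $y$ differ only in block $i$, the same bound holds for $\Delta_{i,\tau}(x)$.

## 3 The adaptive randomized block proximal gradient algorithm

**Assumption 1.**

1. The function $f:\mathbb R^n\to\mathbb R$ is $C^1$, and each $g_i$ is proper, lsc and prox-bounded.
2. There are a filtration $(\mathcal F_k)$ and $p>0$ such that $x^k$ is $\mathcal F_k$-measurable, $i_k$ is $\mathcal F_{k+1}$-measurable, and $\mathbb P(i_k=i\mid\mathcal F_k)\ge p$ for all $i,k$.

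A *proximal direction* at $x$ for block $i$ and stepsize $t$ is a vector $d=U_is$ with
$$
x_i+s\in\operatorname{prox}_{tg_i}\big(x_i-t\nabla_if(x)\big).
$$

**Algorithm 1 (ARBPG).** Fix $x^0\in\operatorname{dom}\varphi$, $0<\underline\tau<\min\{\bar\tau,\tau^{g_1},\dots,\tau^{g_N}\}$, $a,\alpha>0$ and $\beta\in(0,1)$. Fix also $T_k\in\mathbb N\cup\{\infty\}$ with $T_k\to\infty$. At iteration $k$:

1. Draw a block $i_k$, and choose $\bar\tau_k\in[\underline\tau,\min\{\bar\tau,\tau^{g_{i_k}}\})$.
2. Try the stepsizes $\beta^j\bar\tau_k$ for $j=0,1,\dots$ with $j\le T_k$. For each, compute a proximal direction $d^k$ at $x^k$ for block $i_k$. Accept the first one with
$$\varphi(x^k+d^k)\le\varphi(x^k)-a\|d^k\|^2.$$
If none is accepted, put $d^k=0$.
3. Choose $\lambda_k\ge0$ such that $x^{k+1}:=x^k+(1+\lambda_k)d^k$ satisfies
$$\varphi(x^{k+1})\le\varphi(x^k+d^k)-\alpha\lambda_k^2\|d^k\|^2.$$

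With $T_k\equiv\infty$ and fixed sampling probabilities, this is the method of [17], where Step 2 is shown to terminate under (L). Without (L), backtracking can be infinite, and finite $T_k$ keep the method implementable. Our results cover both choices.

Put $D_k:=\varphi(x^k)-\varphi(x^{k+1})$. As in [17], Steps 2 and 3 give
$$
D_k\ge(a+\alpha\lambda_k^2)\|d^k\|^2\ge\tfrac12\min\{a,\alpha\}\|x^{k+1}-x^k\|^2.\tag{3.1}
$$
A proximal direction attains the supremum defining $\Delta_{i,t}(x)$. Hence
$$
\varphi(x)-\varphi(x+d)=\Delta_{i,t}(x)+\frac{\|d\|^2}{2t}-R(x,x+d).\tag{3.2}
$$

**Proposition 3.1.** *Suppose that Assumption 1 holds.*

*(i) Let $B$ be a ball and $\varepsilon>0$. For every sufficiently small $\tau>0$ there is $c>0$ such that, for all large $k$, the conditions $x^k\in B$ and $\Delta_{i_k,\tau}(x^k)\ge\varepsilon\tau$ imply $D_k\ge c$.*

*(ii) If (D) holds at $x^*$, there are a rational $\tau>0$ and $c>0$ such that $D_k\ge c\min\{1,\Delta_{i_k,\tau}(x^k)\}$ for all large $k$ with $x^k$ near $x^*$.*

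*Proof.* For a ball $B$, let $K$ be the compact set $\overline B\cap\{\varphi\le\varphi(x^0)\}$. Prox-boundedness gives $g_i\ge-C(1+\|\cdot\|^2)$, so each $g_i(x_i)$ is bounded on $K$. Comparison with the zero direction shows that proximal directions at points of $K$ satisfy $\|d\|^2/(2t)\le C(1+\|d\|^2)$. Consequently,
$$
\|d\|\le C\sqrt t\quad\text{uniformly on $K$, for all small $t$.}\tag{3.3}
$$

(i) Let $\omega(\delta):=\sup\{\|\nabla f(y)-\nabla f(x)\|:x\in K,\ \|y-x\|\le\delta\}$. Then $\omega(\delta)\to0$ as $\delta\downarrow0$, and
$$
|R(x,x+d)|\le\omega(\|d\|)\|d\|\le\frac{\|d\|^2}{4t}+t\,\omega(\|d\|)^2 .
$$
By (3.3), we can take $\tau$ so small that $\tau/\beta\le\min\{\underline\tau,1/(4a)\}$ and $\omega(\|d\|)^2\le\beta\varepsilon$ whenever $t\le\tau/\beta$.

Suppose $x^k\in B$ and $\Delta_{i_k,\tau}(x^k)\ge\varepsilon\tau$. For $t\in[\tau,\tau/\beta]$, the right side of (3.2) is at least $\varepsilon\tau-\beta\varepsilon t+a\|d\|^2\ge a\|d\|^2$. So every trial in this interval succeeds. Unless it stops earlier, backtracking reaches the interval after a bounded number of reductions. Thus, for large $k$, a stepsize $t\ge\tau$ is accepted.

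Choose $\delta>0$ with $\delta\omega(\delta)\le\varepsilon\tau/2$. If $\|d^k\|>\delta$, then $D_k\ge a\delta^2$. Otherwise (3.2) gives $D_k\ge\varepsilon\tau/2$.

(ii) Let (D) hold on the ball of radius $3\delta$ about $x^*$, and let $B$ be the concentric ball of radius $\delta$. Choose a rational $\tau$ such that $\tau/\beta\le\min\{\underline\tau,1/(L+2a)\}$ and (3.3) gives $\|d\|\le\delta$ for $t\le\tau/\beta$. By (3.2) and (D), all such trials succeed at points of $K$. So the accepted stepsize is at least $\tau$ when $x^k\in B$ and $k$ is large.

If $\|d^k\|>\delta$, then $D_k\ge a\delta^2$. Otherwise,
$$
D_k\ge\Delta_{i_k,\tau}(x^k)-\tfrac L2\|d^k\|^2\ge\Delta_{i_k,\tau}(x^k)-\tfrac L{2a}D_k .
$$
Both cases give the claim. ∎

## 4 Convergence analysis

Call iteration $k$ *$\tau$-greedy* if $i_k$ is the smallest index maximizing $\Delta_{i,\tau}(x^k)$. In that case $\Delta_{i_k,\tau}(x^k)\ge\Delta_\tau(x^k)/N$. A ball is *rational* if it is open and has rational center and radius. Randomness enters this section only through the following lemma.

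**Lemma 4.1.** *Under Assumption 1, the following holds almost surely, simultaneously for all rational balls $B$ and all rational $\tau>0$ and $q\ge0$. If the iterates visit $S=\{x\in B:\Delta_\tau(x)\ge q\}$ at infinitely many times $k_1<k_2<\cdots$, then $\{j:k_j\text{ is }\tau\text{-greedy}\}$ has lower density at least $p$.*

*Proof.* The set $S$ and the maximizing index are Borel, because the $\Delta_{i,\tau}$ are lsc. The event $E_k:=\{x^k\in S,\ k\text{ is }\tau\text{-greedy}\}$ satisfies $\mathbb P(E_k\mid\mathcal F_k)\ge p\mathbf 1_{\{x^k\in S\}}$. Apply (2.1) to each of the countably many triples $(B,\tau,q)$. ∎

A *gauge* is a nondecreasing function $m:(0,\eta]\to(0,\infty)$. It is *admissible* if $\int_0m^{-1/2}<\infty$. The next lemma shows that progress on a set of iterations of positive density controls the length of all steps.

**Lemma 4.2.** *Let $m$ be an admissible gauge, and let $(e_j)_{j\ge1}$ be positive and nonincreasing with limit $0$. Suppose that $e_j-e_{j+1}\ge m(e_j)$ on a set of indices of positive lower density. Then $\sum_j\sqrt{e_j-e_{j+1}}<\infty$ and $e_j=o(1/j)$.*

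*Proof.* Let the lower density be at least $p'>0$, and fix an integer $M\ge4/p'$. For large $l$, the set contains at least $2M^l$ indices below $M^{l+1}$, hence at least $M^l$ indices in $[M^l,M^{l+1})$. Put
$$
\xi_l:=e_{M^l},\qquad b_l:=\sqrt{M^l(\xi_l-\xi_{l+1})},\qquad\Psi(r):=\int_0^rm^{-1/2}.
$$
Then $\xi_l-\xi_{l+1}\ge M^lm(\xi_{l+1})$, so $b_l\ge M^l\sqrt{m(\xi_{l+1})}>0$. Therefore
$$
\Psi(\xi_{l+1})-\Psi(\xi_{l+2})\ge\frac{\xi_{l+1}-\xi_{l+2}}{\sqrt{m(\xi_{l+1})}}\ge\frac{b_{l+1}^2}{Mb_l}\ge\frac{2b_{l+1}-b_l}{M}.
$$
Summing gives $\sum_lb_l<\infty$. By the Cauchy–Schwarz inequality,
$$
\sum_{M^l\le j<M^{l+1}}\sqrt{e_j-e_{j+1}}\le\sqrt M\,b_l,
$$
which proves the first claim. The second follows from $M^l\xi_l\le\sum_{l'\ge l}b_{l'}^2\to0$ and monotonicity. ∎

We now look for gauges such that
$$
\Delta_\tau(x)\ge m\big(\varphi(x)-\varphi(x^*)\big)\quad\text{for $x$ near $x^*$ with }0<\varphi(x)-\varphi(x^*)\le\eta.\tag{4.1}
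$$
For linear $m$, this is a local version of the proximal Polyak–Łojasiewicz inequality of [10].

**Proposition 4.3.** *Suppose that Assumption 1 holds, that $f$ satisfies (L) at $x^*$, and that $\varphi$ has the KL property at $x^*$ with $\psi$. Put $\sigma=0$ if $\nabla f$ is Lipschitz near $x^*$, and $\sigma=1$ otherwise. For each $\tau>0$, (4.1) holds with*
$$
m(r)=c\min\Big\{r,\ \frac1{\psi'(r/2)^2\,\ell(r)^\sigma}\Big\}.
$$

*Proof.* By Lemma 2.1, or by the descent lemma if $\sigma=0$, there is $C_0>0$ such that
$$
|R(x,y)|+\frac{\|y-x\|^2}{2\tau}\le C_0\rho^2\ell(\rho)^\sigma
$$
whenever $x$ is near $x^*$, $\rho$ is small and $\|y-x\|\le\rho$. Let $r=\varphi(x)-\varphi(x^*)>0$ be small, and set
$$
\varepsilon:=\frac1{2\psi'(r/2)},\qquad\rho:=\min\Big\{\frac{\varepsilon}{4C_0\ell(r)^\sigma},\ \frac r{2\varepsilon}\Big\}.
$$
Concavity gives $t\psi'(t)\le\psi(t)\to0$ as $t\downarrow0$, and $\psi'$ is nonincreasing. Hence $r\le\varepsilon\le C$ for small $r$. It follows that $r^2\le\rho\le C\sqrt r$. In particular $\ell(\rho)\le2\ell(r)$, so
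$$
C_0\rho^2\ell(\rho)^\sigma\le\varepsilon\rho/2 .
$$

We use a standard argument of Ekeland type. Let $y$ minimize $\varphi+(\varepsilon/\rho)\|\cdot-x\|^2$ on the closed ball of radius $\rho$ about $x$. We claim that $\varphi(y)\le\varphi(x)-\varepsilon\rho$.

This is clear if $\|y-x\|=\rho$. It also holds if $\varphi(y)-\varphi(x^*)\le r/2$, because $\varepsilon\rho\le r/2$. In the remaining case $y$ is interior to the ball and $r/2<\varphi(y)-\varphi(x^*)\le r$. Then $v=2\varepsilon(x-y)/\rho$ belongs to $\partial\varphi(y)$, and
$$
\psi'(\varphi(y)-\varphi(x^*))\|v\|<2\varepsilon\psi'(r/2)=1,
$$
contrary to the KL inequality.

The claim and (2.2) give $\Delta_\tau(x)\ge\varepsilon\rho/2$, which is the stated bound. ∎

For definable data no modulus of continuity of $\nabla f$ is needed. The proof adapts the talweg argument of [3, 11], following the gradient along the curve together with the point.

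**Proposition 4.4.** *Suppose that Assumption 1 holds and that $f$ and $g$ are definable. For each $x^*\in\operatorname{dom}g$ and $\tau>0$, (4.1) holds with an admissible gauge.*

*Proof.* Fix a closed ball $B$ about $x^*$, and put
$$
\mu(r):=\inf\{\Delta_\tau(x):x\in B,\ \varphi(x)=\varphi(x^*)+r\}\in[0,\infty].
$$
If $\mu(r)\ge r$ for all small $r>0$, take $m(r)=r$. Otherwise, by o-minimality, $\mu(r)<r$ for all small $r>0$.

If $\mu(r)=0$, the infimum is attained. Indeed, let a minimizing sequence converge to $\bar x$. Lower semicontinuity gives $\Delta_\tau(\bar x)=0$ and $\varphi(\bar x)\le\varphi(x^*)+r$, and (2.2) with $y=\bar x$ gives the reverse inequality. Whether or not $\mu$ vanishes, there is therefore a definable curve $x(r)\in B$ with
$$
\varphi(x(r))=\varphi(x^*)+r,\qquad\Delta_\tau(x(r))\le2\mu(r).
$$

Put $w(r):=\nabla f(x(r))$. Near $0$, the components of $x$ and $w$ are bounded, monotone and $C^1$. So $\|x'\|+\|w'\|$ is integrable. It is also definable, hence monotone near $0$, and thus has a positive nonincreasing integrable majorant $q$.

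Let $Q=q(r/2)$, $0<u\le r/2$ and $y=x(r-u)$. Then $\|y-x(r)\|\le Qu$ and
$$
|R(x(r),y)|=\Big|\int_{r-u}^r\langle w(t)-w(r),x'(t)\rangle\,dt\Big|\le\tfrac12Q^2u^2.
$$
By (2.2), $2\mu(r)\ge u-\frac12(1+1/\tau)Q^2u^2$. The choice $u=\min\{r/2,\ \tau/((1+\tau)Q^2)\}$ gives $\mu(r)\ge u/4$. Hence (4.1) holds with the admissible gauge $m(r)=c\min\{r,q(r/2)^{-2}\}$. ∎

We can now prove the main result.

**Theorem 4.5.** *Suppose that Assumption 1 holds, and let $(x^k)$ be generated by Algorithm 1. Almost surely, every accumulation point $x^*$ has the following properties, where $r_k:=\varphi(x^k)-\varphi(x^*)$.*

*(i) The point $x^*$ is stationary and $r_k\downarrow0$. If $x^*$ is an isolated accumulation point, then $x^k\to x^*$.*

*(ii) We have $\sum_k\|x^{k+1}-x^k\|<\infty$, $x^k\to x^*$ and $r_k=o(1/k)$ in each of these cases:*

- *(a) (L) holds at $x^*$, and $\varphi$ has the KL property at $x^*$ with a function $\psi$ satisfying (T);*
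- *(b) $\nabla f$ is Lipschitz near $x^*$, and $\varphi$ has the KL property at $x^*$;*
- *(c) (D) holds at $x^*$, and $f$ and $g$ are definable.*

*(iii) Suppose that (L) holds at $x^*$ and that $\varphi$ has KL exponent $\theta$ there. Let $\sigma$ be as in Proposition 4.3. For large $k$, with constants depending on the run,*
$$
r_k\le\epsilon_k:=\begin{cases}\exp(-ck),&\theta<1/2,\\[2pt] \exp(-ck^{1/(1+\sigma)}),&\theta=1/2,\\[2pt] C\big((\log k)^\sigma/k\big)^{1/(2\theta-1)},&\theta>1/2,\end{cases}
\qquad\text{and}\qquad\|x^k-x^*\|\le C\sqrt{k\epsilon_k}.
$$

*Proof.* Fix a run for which Lemma 4.1 holds, and an accumulation point $x^*$. By monotonicity and lower semicontinuity, $\varphi(x^k)\downarrow\varphi_\infty\ge\varphi(x^*)>-\infty$. Thus $x^*\in\operatorname{dom}g$ and $D_k\to0$.

(i) Take a rational ball $B\ni x^*$ and a rational $\varepsilon>0$. For every sufficiently small rational $\tau$, the set $\{x\in B:\Delta_\tau(x)\ge N\varepsilon\tau\}$ is visited only finitely often. Otherwise infinitely many visits would be $\tau$-greedy, and Proposition 3.1(i) would contradict $D_k\to0$.

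Passing to the limit in (2.2) along a subsequence converging to $x^*$ gives
$$
\varphi_\infty-\varphi(y)+R(x^*,y)\le N\varepsilon\tau+\frac{\|y-x^*\|^2}{2\tau}\qquad(y\in\operatorname{dom}g).
$$
By continuity, this holds for all small real $\tau>0$. Taking $y=x^*$ and $\tau\downarrow0$ shows that $\varphi_\infty=\varphi(x^*)$. For $y\ne x^*$ near $x^*$, taking $\tau=\|y-x^*\|/\sqrt{2N\varepsilon}$ gives
$$
\varphi(y)\ge\varphi(x^*)-\sqrt{2N\varepsilon}\,\|y-x^*\|+R(x^*,y).
$$
Since $R(x^*,y)=o(\|y-x^*\|)$ and $\varepsilon$ is arbitrary, $0\in\partial\varphi(x^*)$.

By (3.1), $\|x^{k+1}-x^k\|\to0$. A sequence with this property converges to any isolated accumulation point it has [6, Proposition 8.3.10].

(ii) If some $r_k$ is zero, the sequence is constant from then on by (3.1). So assume that all $r_k$ are positive.

Condition (D) holds in all three cases. Take $\tau$ from Proposition 3.1(ii). Proposition 4.3 or 4.4 gives (4.1) with an admissible gauge; in case (a), admissibility follows from (T). Hence there are a rational ball $B\ni x^*$ and an admissible gauge $\tilde m=c\min\{1,m/N\}$ such that
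$$
D_k\ge\tilde m(r_k)\quad\text{for all large $\tau$-greedy $k$ with }x^k\in B.\tag{4.2}
$$

Let $k_1<k_2<\cdots$ be the visits to $B$, and put $e_j=r_{k_j}$. Then $e_j-e_{j+1}\ge D_{k_j}$. By (4.2) and Lemma 4.1 with $q=0$, Lemma 4.2 applies. Together with (3.1), it gives
$$
\sum_{k:\,x^k\in B}\|x^{k+1}-x^k\|<\infty.\tag{4.3}
$$
Let $B$ contain the ball of radius $2\delta$ about $x^*$. Choose $k$ such that $\|x^k-x^*\|<\delta$ and the tail of (4.3) from $k$ is less than $\delta$. By induction, all later iterates lie in $B$. So the whole sequence has finite length and converges to $x^*$. Since $k_j-j$ is eventually constant, also $r_k=o(1/k)$.

(iii) Power functions satisfy (T), so (ii) applies. Put $J(r):=\int_r^\eta dt/\tilde m(t)$. For large $k$, $J(r_k)$ is nondecreasing, and by (4.2) it grows by at least $1$ at each $\tau$-greedy iteration. Hence $J(r_k)\ge pk/2$ for large $k$.

By Proposition 4.3, for small $r$, the value $J(r)$ is at most
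$$
C\ell(r),\qquad C\ell(r)^{1+\sigma},\qquad Cr^{1-2\theta}\ell(r)^\sigma
$$
in the three respective cases. The first two rates follow at once. In the third case, either $r_k\le k^{-1/(2\theta-1)}$ or $\ell(r_k)\le C\log k$, and both alternatives give the stated rate.

Finally, (3.1) and the Cauchy–Schwarz inequality on the index ranges $[2^lk,2^{l+1}k)$ give
$$
\|x^k-x^*\|\le C\sum_{l\ge0}\sqrt{2^lk\,r_{2^lk}}\le C\sqrt{k\epsilon_k}.\qquad∎
$$

**Remark 4.6 (error bounds).** Suppose that $g$ is convex and $\nabla f$ is Lipschitz near $x^*$. Let $X^*$ be the stationary set, and put $d_\tau(x)=\operatorname{prox}_{\tau g}(x-\tau\nabla f(x))-x$. Assume that $\varphi$ is constant on $X^*$ near $x^*$, and that $\operatorname{dist}(x,X^*)\le C\|d_1(x)\|$ for $x\in\operatorname{dom}g$ near $x^*$.

Strong convexity of the model gives $\Delta_\tau\ge\|d_\tau\|^2/(2\tau)$, and $\|d_\tau\|\ge\min\{1,\tau\}\|d_1\|$ by [2, Theorem 10.9]. Taking for $y$ a nearest stationary point in (2.2) yields (4.1) with a linear gauge. The proof above then gives almost sure linear convergence. This answers the error-bound question of [17] when the full gradient is locally Lipschitz.

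## 5 Sharpness of the results

Both constructions use a coupling that holds two variables together more and more tightly near the origin, although its block-wise Lipschitz constants stay bounded. Put
$$
F(u,w):=uw\log(u^2+w^2),\qquad G(u):=-\tfrac12u^2\log(2u^2),\qquad W:=F(u,w)+G(u)+G(w),
$$
extended by continuity. The function $F$ is the classical example with bounded pure second derivatives and an unbounded mixed derivative. It is $C^1$, and
$$
|\partial_u^2F|,\ |\partial_w^2F|\le3,\qquad G''(u)=\ell(2u^2)-3 .
$$

Write $S=u^2+w^2$, $\Lambda=\ell(S)$ and $e=|u-w|$. Then
$$
W=\tfrac12\Lambda e^2-Q,\qquad Q:=\tfrac12\big[u^2\log(2u^2/S)+w^2\log(2w^2/S)\big].
$$
The function $Q$ is $C^1$, homogeneous of degree two, and smooth near $\pm(1,1)$. It vanishes on the diagonal together with its gradient. Hence $|Q|\le Ce^2$ and $\|\nabla Q\|\le Ce$. So, for small $\varrho>0$, the function $G$ is convex on $[-\varrho,\varrho]$, and for distinct $u,w$ in this interval,
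$$
\Lambda\ge4,\qquad\tfrac14\Lambda e^2\le W\le\Lambda e^2,\qquad\frac{\partial_uW}{u-w},\ \frac{\partial_wW}{w-u}\in\Big[\frac\Lambda2,\frac{3\Lambda}2\Big].\tag{5.1}
$$

In this section, Algorithm 1 is run with $\lambda_k=0$ and any constant trial stepsize $\tau\le1/(L+2a)$. Here $L$ is a block-wise Lipschitz constant of $\nabla f$ on the convex hull of $\operatorname{dom}g$. By (3.2), the first trial always succeeds. By (3.2) and (2.2), an update $x\mapsto x_+$ of block $i$ satisfies
$$
\varphi(x)-\varphi(x_+)\ge\Delta_{i,\tau}(x),\qquad\varphi(x_+)\le\varphi(y)+\frac{\|y-x\|^2}\tau\tag{5.2}
$$
for every $y$ that differs from $x$ only in that block.

### 5.1 Optimality of the rates

**Proposition 5.1.** *Let $\theta\in[1/2,1)$ and $q=1/(1-\theta)$. Take two scalar blocks, with*
$$
f(u,w)=|u|^q+F(u,w),\qquad g_1=g_2=G+\iota_{[-\varrho,\varrho]}.
$$
*Then (L) holds everywhere, $g$ is convex, and $\varphi$ has KL exponent $\theta$ at its unique minimizer $0$, where $\varphi(0)=0$. If $x^0=(u_0,u_0)$ with $u_0>0$ small, then for every order of the blocks and all $k\ge2$,*
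$$
\varphi(x^k)\ge\begin{cases}\exp(-C\sqrt k),&\theta=1/2,\\ c(\log k/k)^{1/(2\theta-1)},&\theta>1/2.\end{cases}
$$

*Proof.* On its domain, $\varphi=|u|^q+W$. The identity $W(tx)=t^2W(x)-t^2e^2\log t$ and (5.1) give $\langle\nabla W(x),x\rangle=2W-e^2\ge W$. So, near $0$,
$$
\|\nabla\varphi(x)\|\,\|x\|\ge\varphi(x),\qquad\|x\|\le2|u|+e\le3\varphi(x)^{1/q}.
$$
This proves the KL claim. It also shows that all iterates are as close to $0$ as we wish when $u_0$ is small.

Put $b(u)=u^{q-1}/\ell(u)$ and $K=q2^{q+3}$. We prove by induction that $u>0$ and $e\le Kb(u)$ at every iterate.

For an update of $w$, (5.2) with $y=(u,u)$ gives $\Lambda_+e_+^2/4\le e^2/\tau$. Hence $e_+\le e$.

For an update of $u$, (5.2) with $y=(w,w)$ gives
$$
|u_+|^q+W_+\le|w|^q+e^2/\tau.
$$
Here $|w|\le2u$ and $e^2=o(u^q)$. Therefore $|u_+|\le3u$ and $\Lambda_+\ge\ell(u)\ge32/\tau$. By convexity of $|\cdot|^q$,
$$
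\tfrac14\ell(u)e_+^2\le q(2u)^{q-1}e_++e^2/\tau.
$$
If $e_+>e/2$, the last term is at most $\ell(u)e_+^2/8$, and so $e_+\le Kb(u)/2$. The same bound holds if $e_+\le e/2$. Thus $|u_+-u|\le2Kb(u)=o(u)$, and $b\ge b(u)/2$ between $u$ and $u_+$. This completes the induction.

It follows that $\int_{u_k}^{u_0}dt/b(t)\le4Kk$. For $q=2$, this gives $\ell(u_k)^2\le Ck$. For $q>2$, it gives $u_k^{2-q}\ell(u_k)\le Ck$, and hence $u_k^{q-2}\ge c\log k/k$. Since $\varphi(x^k)\ge u_k^q$ and $q/(q-2)=1/(2\theta-1)$, the result follows. ∎

### 5.2 Necessity of the integral test

We normalize $\psi$ by requiring $\liminf_{t\downarrow0}\sqrt t\,\psi'(t)>0$. This can always be arranged by adding $\sqrt t$ to $\psi$, which preserves the KL inequality and does not affect (T).

**Theorem 5.2.** *Let $\psi$ be any normalized desingularizing function that violates (T). There is an instance of $(\mathcal P)$ with $n=4$ and $N=3$ that has the following properties.*

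*(i) The function $f$ is $C^1$ and satisfies (L) on all of $\mathbb R^4$ with one constant. Each $g_i$ is continuous on its compact domain.*

*(ii) The stationary set is the segment $X^*=\{(0,0,0)\}\times[0,1]$. On it, $\varphi$ attains its minimum $0$ and has the KL property with $\psi$.*

*(iii) Sample the blocks independently of the past, with fixed positive probabilities. If $x^0$ has positive first coordinate and $\varphi(x^0)$ is small enough, then almost surely every point of $X^*$ is an accumulation point of $(x^k)$.*

The blocks will be $(s,u)$, $w$ and $z$. The variable $s$ supplies the slope required by the KL inequality. To decrease, it must move $u$ along a zigzag, and the coupling with $w$ makes this slow. The delay gives $z$ time to cross $[0,1]$ infinitely often.

*Proof.* **Construction.** We take $\varrho$ small and then $j_0$ large. For $j\ge j_0$, put
$$
\varepsilon_j:=\frac8{\psi'(2^{1-j})},\qquad\delta_j:=\frac{2^{-j-1}}{\varepsilon_j},\qquad s_j:=\sum_{i\ge j}\delta_i .
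$$
Since $\psi'$ is nonincreasing and integrable, $\sum_j\delta_j<\infty$. Since (T) fails, $\sum_j\sqrt j\,\delta_j=\infty$. Let $H$ be the continuous function on $[0,s_{j_0}]$ with $H(0)=0$ and $H(s_j)=2^{-j}$ that has slope $\varepsilon_j$ on $I_j:=[s_{j+1},s_j]$.

Let $\mathcal J:=\{j\ge j_0:\delta_j\ge j^{-2}\}$. Then $\sum_{j\in\mathcal J}\sqrt j\,\delta_j=\infty$ as well. For $j\in\mathcal J$, let $\bar s_j$ be the midpoint of $I_j$, and put
$$
I_j':=[\bar s_j-\delta_j/4,\ \bar s_j+\delta_j/4].
$$
Divide $I_j'$ into an even number of *pieces* of equal length $\rho_j\in[2^{-j/3-1},2^{-j/3}]$. Let $h\ge0$ be the continuous function that has slopes $1$ and $-1$ alternately on these pieces and vanishes outside $\bigcup_{j\in\mathcal J}I_j'$. It is $1$-Lipschitz, and $h\le\varrho$.

For $j\in\mathcal J$, put $a_j=\min\{1,\sqrt j\,\delta_j\}$. The numbers $a_j/\sum_{i\in\mathcal J,\,i\le j}a_i$ lie in $[j^{-5/2},1]$, and their sum diverges by the Abel–Dini theorem. Split $\mathcal J$ into consecutive finite *groups* on which their sum lies in $[1,2)$, and normalize each sum to $1$. This gives numbers $b_j$ with
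$$
b_j\ge\tfrac12j^{-5/2},\qquad b_j=o(\sqrt j\,\delta_j),\qquad\sum_{j\in\text{group}}b_j=1.\tag{5.3}
$$
Let $\zeta_j$ be the sum of $b_i$ over the members $i<j$ of the group of $j$. Put $Z_j(z)=z$ in even-numbered groups and $Z_j(z)=1-z$ in odd-numbered groups.

Fix a $C^\infty$ function $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-\frac14,\frac14]$ and is supported in $[-\frac38,\frac38]$. Define
$$
P(s,z):=-\gamma\sum_{j\in\mathcal J}2^{-j}\chi\Big(\frac{s-\bar s_j}{\delta_j}\Big)\arctan\frac{Z_j(z)-\zeta_j}{b_j}.
$$
On $\mathcal J$, the numbers $1/\delta_j$ and $1/b_j$ grow at most polynomially. Hence $P$ is $C^\infty$ with bounded derivatives. Choose $\gamma>0$ so small that $|\partial_sP|\le\varepsilon_j/2$ and $|P|\le2^{-j}/16$ for $s\in I_j$. Then $A(s,z):=H(s)+P(s,z)$ is increasing in $s$, and
$$
A(0,z)=0,\qquad A(s_j,z)=2^{-j},\qquad A(s,z)\le\tfrac{15}{16}2^{-j}\quad(s\in I_j').\tag{5.4}
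$$

Let $\Gamma$ be the graph of $h$ over $[0,s_{j_0}]$, and set
$$
f=P(s,z)+F(u,w),\quad g_1=H(s)+G(u)+\iota_\Gamma(s,u),\quad g_2=G(w)+\iota_{[-\varrho,\varrho]}(w),\quad g_3=\iota_{[0,1]}(z).
$$
Property (i) holds. On its domain, $\varphi=A(s,z)+W(u,w)\ge0$, with equality exactly on $X^*$.

**Step 1: the KL inequality.** Let $\varphi(x)>0$ and $v=(v_s,v_u,v_w,v_z)\in\partial\varphi(x)$. Moving $w$ toward $u$ is feasible, so (5.1) gives
$$
|v_w|\ge|\partial_wW|\ge\tfrac12\sqrt{\Lambda W}\qquad(u\ne w).
$$
If $W\ge\varphi(x)/2$, then $\|v\|\ge\sqrt{\Lambda\varphi(x)/8}\ge1/\psi'(\varphi(x))$. The last inequality uses the normalization of $\psi$ and the fact that $\Lambda$ is large when $\varrho$ is small.

Otherwise $s\in(s_{j+1},s_j]$ for some $j$, and $\varphi(x)<2A\le2^{1-j}$. Test the subgradient inequality along $(s-t,h(s-t),w,z)$ as $t\downarrow0$. This gives
$$
\tfrac12\varepsilon_j\le|v_s|+|v_u|+|\partial_uW|\le|v_s|+|v_u|+3|v_w|\le4\|v\|.
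$$
Hence $\|v\|\ge1/\psi'(2^{1-j})\ge1/\psi'(\varphi(x))$. This proves (ii).

By compactness and Theorem 4.5(i), almost surely $(s^k,u^k,w^k)\to0$.

**Step 2: the intervals $I_j'$ cannot be skipped.** We claim that, for each $j\in\mathcal J$,
$$
\big|\min\{s^{k+1},s_j\}-\min\{s^k,s_j\}\big|\le C2^{-j/6}\quad\text{for all }k,\tag{5.5}
$$
with $C$ independent of $j$ and $k$. First observe that
$$
\max\{h(s),|\partial_sP(s,z)|\}\le2^{-j/3}+\max\{s-s_j,0\}^3.\tag{5.6}
$$
Indeed, the left side vanishes unless $s\in I_i$ for some $i\in\mathcal J$. In that case it is at most $2^{-i/3}$, since $\varepsilon_i\le i^22^{-i}$. This settles $i\ge j$. If $i<j$ and the left side is nonzero, then $s-s_j\ge\delta_i/8\ge i^{-2}/8\ge2^{-i/9}$, because $j_0$ is large.

An update of the first block chooses a minimizer $s_+$ on $[0,s_{j_0}]$ of
$$
\Theta(t):=H(t)+\partial_sP(s,z)(t-s)+\frac{(t-s)^2}{2\tau}+\Phi(h(t)),
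$$
where
$$
\Phi(y):=G(y)+\partial_uF(u,w)(y-u)+\frac{(y-u)^2}{2\tau}.
$$
The function $\Phi$ is Lipschitz on $[-\varrho,\varrho]$, uniformly over the iterates. The displacement $d:=|s_+-s|\le\sqrt{\varphi(x^0)/a}$ is as small as we wish.

If $s\le s_j$ and $s_+>s$, then $\Theta(s_+)\le\Theta(s)$ and (5.6) give $d^2/(2\tau)\le C(2^{-j/3}+d^3)$. Hence $d^2\le C2^{-j/3}$.

If $s_+<t:=\min\{s,s_j\}$, then $\Theta(s_+)\le\Theta(t)$ and (5.6) give
$$
\frac{(t-s_+)d}{2\tau}\le\frac{d^2-(s-t)^2}{2\tau}\le C2^{-j/3}+d^3(t-s_+).
$$
Hence $(t-s_+)^2\le(t-s_+)d\le C2^{-j/3}$. In all other cases the left side of (5.5) is zero, so the claim is proved.

**Step 3: the iterates stay long in $I_j'$.** For $j\in\mathcal J$, define
$$
\nu_j:=\min\{k:s^k\le\bar s_j\},\qquad\nu_j':=\nu_j+j^2,\qquad M_j:=\lfloor2^{j-12}j\delta_j^2\rfloor .
$$
The times $\nu_j$ and $\nu_j'$ are almost surely finite stopping times, and $M_j\ge j^2$ for large $j$. Let $p$ be the smallest sampling probability. By Hoeffding's inequality and the Borel–Cantelli lemma, almost surely, for all large $j\in\mathcal J$:

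- at least $pj^2/2$ iterations in $[\nu_j,\nu_j')$ update $w$;
- at least $pM_j/2$ iterations in $[\nu_j',\nu_j'+M_j)$ update $z$.

Fix such a run and a large $j\in\mathcal J$. By (5.5),
$$
|s^k-\bar s_j|\le C(j^2+1)2^{-j/6}\le\delta_j/16\qquad(\nu_j\le k\le\nu_j').
$$
Since $\varphi(x^0)$ is small, $\Lambda\ge8/\tau$ at all iterates. By (5.1) and (5.2), an update of $w$ therefore gives $W_+\le e^2/\tau\le W/2$, that is, $\varphi_+\le(\varphi+A)/2$. By (5.4), each such update in $[\nu_j,\nu_j')$ at least halves the positive part of $\varphi-\frac{15}{16}2^{-j}$. There are at least $pj^2/2$ of them, so for all $k\ge\nu_j'$,
$$
\varphi(x^k)<2^{-j},\qquad s^k<s_j,\qquad|s^{k+1}-s^k|\le\sqrt{2^{-j}/a}\le\rho_j/4.\tag{5.7}
$$

On each piece of $I_j'$, the function $\Theta$ is strongly convex with modulus at least $\ell(2\rho_j^2)-3\ge j/4$. If $s^k$ and $s^{k+1}$ lie in the same piece, then (5.2) gives
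$$
D_k\ge\tfrac j8|s^{k+1}-s^k|^2.\tag{5.8}
$$

Suppose that $s^k$ leaves $I_j'$ within $T$ iterations after $\nu_j'$. It must cross whole pieces of total length at least $\delta_j/8$. By (5.7), every step that meets the middle half of a piece lies within that piece. So the steps to which (5.8) applies have total length at least $\delta_j/16$. The Cauchy–Schwarz inequality, (5.7) and (5.8) yield
$$
(\delta_j/16)^2\le\frac{8T}j\sum_{k\ge\nu_j'}D_k\le\frac{8T\,2^{-j}}j .
$$
Thus $T>M_j$. In other words, $s^k\in I_j'$ throughout the *window* $[\nu_j',\nu_j'+M_j]$.

**Step 4: the last variable oscillates.** Consider an even-numbered group with large indices. Its windows occur in increasing order of $j$, because $s^k>s_{j+1}$ until the end of window $j$. This bound and (5.7) also show that, from the start of the first window to the end of the last, only terms of $P$ from this group are active. During that period $\partial_zP\le0$. An update of $z$ projects $z-\tau\partial_zP$ onto $[0,1]$, so $z^k$ is nondecreasing.

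Suppose that $z\ge\zeta_j$ at the start of window $j$ and $z<\zeta_j+b_j$ at its end. Since $\zeta_j+b_j\le1$, the projection is inactive in this window. Each update of $z$ then increases it by at least $\tau\gamma2^{-j-1}/b_j$. By (5.3), the total increase is at least
$$
\frac{pM_j}2\cdot\frac{\tau\gamma2^{-j-1}}{b_j}\ge c\,\frac{j\delta_j^2}{b_j}>b_j,
$$
a contradiction.

The first index of the group has $\zeta_j=0$. By induction, $z=1$ at the end of its last window. The same argument for $1-z$ shows that $z=0$ at the end of every late odd-numbered group. Since $|z^{k+1}-z^k|\to0$, every point of $[0,1]$ is an accumulation point of $(z^k)$. This proves (iii). ∎

Together, Theorems 4.5 and 5.2 show that, under the hypotheses of [17], a normalized desingularizing function guarantees almost sure convergence of bounded ARBPG sequences **if and only if** it satisfies (T).

## 6 Conclusions and future work

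For ARBPG, continuous differentiability is enough for almost sure stationarity. For convergence of the whole sequence, assuming Lipschitz continuity only within blocks costs exactly a factor $\sqrt{\log(1/t)}$ in the KL integral. It also changes the worst-case rates for all KL exponents $\theta\ge1/2$.

Two questions remain open here. We do not know whether (D) can be removed from Theorem 4.5(ii)(c) when there are several blocks. We also do not know whether the residual error bound of Remark 4.6 gives a linear rate under (L) alone. Proposition 5.1 shows that the KL exponent $1/2$ does not.

## References

1. H. Attouch, J. Bolte, B. F. Svaiter. Convergence of descent methods for semi-algebraic and tame problems: proximal algorithms, forward–backward splitting, and regularized Gauss–Seidel methods. *Math. Program.* 137 (2013), 91–129.
2. A. Beck. *First-Order Methods in Optimization*. SIAM, 2017.
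3. J. Bolte, A. Daniilidis, O. Ley, L. Mazet. Characterizations of Łojasiewicz inequalities: subgradient flows, talweg, convexity. *Trans. Amer. Math. Soc.* 362 (2010), 3319–3363.
4. J. Bolte, S. Sabach, M. Teboulle. Proximal alternating linearized minimization for nonconvex and nonsmooth problems. *Math. Program.* 146 (2014), 459–494.
5. L. van den Dries. *Tame Topology and O-minimal Structures*. Cambridge University Press, 1998.
6. F. Facchinei, J.-S. Pang. *Finite-Dimensional Variational Inequalities and Complementarity Problems*, Vol. II. Springer, 2003.
7. D. Gilbarg, N. S. Trudinger. *Elliptic Partial Differential Equations of Second Order*, 2nd ed. Springer, 1983.
8. X. Jia, C. Kanzow, P. Mehlitz. Convergence analysis of the proximal gradient method in the presence of the Kurdyka–Łojasiewicz property without global Lipschitz assumptions. *SIAM J. Optim.* 33 (2023), 3038–3056.
9. C. Kanzow, P. Mehlitz. Convergence properties of monotone and nonmonotone proximal gradient methods revisited. *J. Optim. Theory Appl.* 195 (2022), 624–646.
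10. H. Karimi, J. Nutini, M. Schmidt. Linear convergence of gradient and proximal-gradient methods under the Polyak–Łojasiewicz condition. *ECML PKDD*, 2016.
11. K. Kurdyka. On gradients of functions definable in o-minimal structures. *Ann. Inst. Fourier* 48 (1998), 769–783.
12. P. Latafat, A. Themelis, P. Patrinos. Block-coordinate and incremental aggregated proximal gradient methods for nonsmooth nonconvex problems. arXiv:1906.10053.
13. Z. Lu, L. Xiao. A randomized nonmonotone block proximal gradient method for a class of structured nonlinear programming. *SIAM J. Numer. Anal.* 55 (2017), 2930–2955.
14. Yu. Nesterov. Efficiency of coordinate descent methods on huge-scale optimization problems. *SIAM J. Optim.* 22 (2012), 341–362.
15. G. Olikier, I. Waldspurger. Projected gradient descent accumulates at Bouligand stationary points. arXiv:2403.02530.
16. A. Patrascu, I. Necoara. Efficient random coordinate descent algorithms for large-scale structured nonconvex optimization. *J. Global Optim.* 61 (2015), 19–46.
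17. P. Pérez-Aros, D. Torregrosa-Belén. Randomized block proximal method with locally Lipschitz continuous gradient. arXiv:2504.11410.
18. P. Richtárik, M. Takáč. Iteration complexity of randomized block-coordinate descent methods for minimizing a composite function. *Math. Program.* 144 (2014), 1–38.
19. D. Williams. *Probability with Martingales*. Cambridge University Press, 1991.
20. Y. Xu, W. Yin. A globally convergent algorithm for nonconvex optimization based on block coordinate update. arXiv:1410.1386.
21. W. Yang. Randomized block and parallel proximal linearization without mandatory sweeps. arXiv:2612.27491.
22. Z. Yang, L. Jiang, T. Liu, M.-C. Yue. An error bound-based convergence analysis framework for a class of randomized algorithms. arXiv:2603.17438.
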